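\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{times,amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\LARGE \bf Round Complexity of Convex Consensus Optimization\\ with Fixed-Penalty Local Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In BFGS Consensus ALADIN, each of $N$ agents solves a local problem with a fixed penalty and uploads one vector in $\R^n$. This paper asks how fast a master can converge with such agents. For closed, proper, convex objectives that have a Karush--Kuhn--Tucker (KKT) point within a known distance, we give a deterministic master that reaches a relative KKT residual $\varepsilon$ in $O(n^2\log(nN)\log(nN/\varepsilon))$ rounds. This linear rate needs no smoothness, strong convexity or error bound, and it depends only logarithmically on $N$. We also prove that every deterministic master needs $\Omega(n^{5/3}/\log n)$ rounds when $N=n^4$ and $\varepsilon$ is a fixed negative power of $n$. The lower bound persists for arbitrary local Hessian approximations bounded by the penalty. In contrast, $O(n\log(nN/\varepsilon))$ rounds suffice if the penalty may grow like $1/\varepsilon$. We assume exact arithmetic and do not count the master's computation.
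\end{abstract}

\section{Introduction}
A distributed consensus (DC) problem has the form
\begin{equation}\label{eq:DC}
\begin{split}
\min_{x_1,\dots,x_N,z\in\R^n}&\quad\sum_{i=1}^N f_i(x_i)\\
\mathrm{s.t.}\qquad&\quad x_i=z\;|\lambda_i,
\end{split}
\end{equation}
where $N\ge2$ and only agent $i$ knows $f_i:\R^n\to\R\cup\{+\infty\}$. Consensus ADMM \cite{boyd}, progressive hedging \cite{rw} and the BFGS Consensus ALADIN method of Du and Wang \cite{dw} all give the agents the same task. In each round, agent $i$ returns
\begin{equation}\label{eq:local}
x_i^+=\mathop{\arg\min}_{x}\;f_i(x)+\lambda_i^\top x+\frac\rho2\|x-z\|^2
\end{equation}
for a fixed penalty $\rho>0$. The methods differ in how the master chooses the next $(z,\lambda)$. The proposal of \cite{dw}, which builds on ALADIN \cite{hfd}, is that the master should infer curvature from these answers alone.

The global theory in \cite{dw} assumes constant Hessian approximations, and its linear rate assumes smoothness and strong convexity. The later method \cite{captain} allows finitely many Hessian updates on smooth, strongly convex problems. Online scaling \cite{zgu} learns a preconditioner outside the local problems, under smoothness assumptions on one term. Without regularity, the optimal dimension-free residual for a general nonexpansive iteration is of order $1/k$ after $k$ steps \cite{pr}.

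Cutting-plane methods need no regularity. On the space of all $(z,\lambda)$, however, their bound is about $Nn\log(1/\varepsilon)$ rounds \cite{nor}. The bound of \cite{dong} for decomposable problems counts oracle calls and also grows with the sum of the local dimensions. Nested cutting-plane reductions \cite{gls,lsv} replace $Nn$ by $n^2$, but they multiply logarithms of the accuracy and so lose the linear rate. On the negative side, the classical first-order lower bound is $\Omega(n\log(1/\varepsilon))$ \cite{ny}, and the proximal lower bounds of \cite{ws} concern very large dimension. One question therefore remains open: \textit{How many rounds does Problem~\eqref{eq:DC} require when there are many agents and they only solve \eqref{eq:local}?}

\textbf{Contribution:} We treat convex problems that have a KKT point within a known distance. Theorem~\ref{thm:upper} gives a master that needs $O(n^2\log(nN)\log(nN/\varepsilon))$ rounds. Its main tool emulates a local solve with a varying matrix penalty by fixed-penalty solves. The cost of each emulation is independent of the conditioning of that matrix and of the accuracy already reached. Theorem~\ref{thm:lower} shows that deterministic masters need $\Omega(n^{5/3}/\log n)$ rounds for $N=n^4$ at inverse polynomial accuracy. Proposition~\ref{prop:free} shows that a penalty of order $\rho/\varepsilon$ reduces the count to $O(n\log(nN/\varepsilon))$. Thus no deterministic Hessian update, at the master or within bounded local metrics, can fully replace a large penalty. We know of no earlier lower bound for this model that is polynomially larger than $n$ at such accuracy.

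We do not close the gap between the exponents $5/3$ and $2$. Our master uses centroids and covariance matrices of convex bodies in place of BFGS updates, and we make no claim about its running time.

\textbf{Organization:} Section~\ref{sec:back} fixes the model. Section~\ref{sec:alg} describes the master, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:lower} constructs the hard instance. Section~\ref{sec:end} concludes.

\textbf{Notations:} $\Ball$ is the Euclidean unit ball, $\|a\|_M^2=a^\top Ma$, and $K-K=\{y-y':y,y'\in K\}$. For $y=(x,g)\in\R^{2n}$ we write $[y]=x^\top g$. We put $\omega_m=16(m+1)$. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

\section{Background and Motivation}\label{sec:back}
\subsection{Preliminaries of Consensus ALADIN}
Problem \eqref{eq:local} depends only on $u_i=z-\lambda_i/\rho$, and we write $x_i^+=J_i(u_i)$. Every $u\in\R^{Nn}$ arises from exactly one $(z,\lambda)$ with $\sum_i\lambda_i=0$. A \emph{round} consists of sending $u$ and receiving all $x_i^+$. A \emph{deterministic master} is any rule that chooses $u$ from the earlier answers.

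As in \cite{dw}, the master recovers $g_i=\rho(u_i-x_i^+)\in\partial f_i(x_i^+)$. With $\bar x$ and $\bar g$ the averages over the agents, the KKT residual of a round is
\begin{equation}\label{eq:res}
\Res=\Big(\sum_i\|x_i^+-\bar x\|^2+N\|\bar g\|^2/\rho^2\Big)^{1/2}.
\end{equation}

\begin{assumption}\label{ass}
Each $f_i$ is closed, proper and convex. Problem~\eqref{eq:DC} has a KKT point with $N\|z^*\|^2+\sum_i\|\lambda_i^*\|^2/\rho^2\le D^2$, and the master knows $D$.
\end{assumption}

Here $\rho D^2$ bounds the energy function of \cite{dw}, with $B_i=\rho I$, at the origin. Let $\Pi$ replace each block of $u$ by the average of the blocks. Reduced Consensus ALADIN iterates the nonexpansive Peaceman--Rachford map
\[
\mathcal T(u)=(2\Pi-I)(2J(u)-u).
\]
Its fixed points correspond to the KKT points, and $\Res=\frac12\|u-\mathcal T(u)\|$. In particular, $\Res$ is $1$-Lipschitz in $u$.

\subsection{Limitations of a Fixed Penalty}
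A cutting plane for $z$ requires subgradients of all $f_i$ at nearly the same point. With a fixed penalty, the master must first find a multiplier that steers each agent to that point. This is an $n$-dimensional problem with no bound on its conditioning. Moreover, all agents wait for the slowest one, and the slowest agent can change from step to step. We therefore need a cost bound for every single steering problem. An amortized bound for each agent is not enough.

\section{Consensus Optimization with an Emulated Metric}\label{sec:alg}
In this section and the next we take $\rho=D=1$, after replacing $f_i(x)$ by $f_i(Dx)/(\rho D^2)$.

\subsection{Cutting and Probing}
Algorithm~\ref{alg:cut} shrinks a convex body until the body is spanned by chords at whose endpoints a given vector field is small. It combines shallow cuts \cite{gls} with the determinant-doubling exchange used for barycentric spanners \cite{ak}.

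\begin{algorithm}[ht]\small
\caption{Cut or Probe}\label{alg:cut}
\textbf{Initialization:} A procedure $V$ that returns a vector at each point, a convex body $K=K^0\subset\R^m$ with covariance $\Sigma_0$, and $\Lambda\ge1$. Set $A=\Sigma_0^{1/2}/(\omega_m\Lambda)$.\\
\textbf{Repeat:}
\begin{enumerate}
\item Let $c$ and $\Sigma$ be the centroid and covariance of $K$. Let $h_j^\top$ be the rows of $A^{-1}$. Stop if $\|h_j\|_\Sigma\le8$ for all $j$.
\item Choose $j$ with $\|h_j\|_\Sigma>8$. Evaluate $V$ at
\[y^\pm=c\pm\Sigma h_j/(8\|h_j\|_\Sigma).\]
\item If $\|V(y)\|_\Sigma>8$ at one of these points $y$, cut:
\[K\leftarrow K\cap\{y':V(y)^\top(y'-y)\le1\}.\]
Otherwise store $y_j^\pm=y^\pm$ and replace column $j$ of $A$ by $a_j=y^+-y^-$.
\end{enumerate}
\end{algorithm}

\subsection{From a Fixed Penalty to a Variable Metric}
Let $\varphi$ be closed, proper and convex, and let $\mathcal G$ be the graph of $\partial\varphi$. For $y=(x,g)$, one proximal evaluation gives
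\[
d(y)=\operatorname{prox}_\varphi(x+g)-x,\quad Y(y)=(x+d,g-d)\in\mathcal G.
\]
A \emph{request} is a triple $(B,v,\tau)$ with $B\succ0$ and $\tau>0$. Its \emph{target} $\hat y$ is the unique point of $\mathcal G$ with $Bx+g=v$. This is the result of a local solve with matrix penalty $B$. The norm of the request is
\[
\tn{y}^2=(x^\top Bx+g^\top B^{-1}g)/\tau .
\]
For $P\ge1$, a sequence of requests is \emph{$P$-slow} if the following conditions hold.
\begin{itemize}
\item The first norm is within a factor $P$ of the Euclidean norm, and the first target lies in $P\Ball$.
\item Consecutive norms are within a factor $P$ of each other, and consecutive targets are at distance at most $P$ in the later norm.
\end{itemize}
Such a sequence may be chosen adaptively, and its matrices may become exponentially ill-conditioned. With $r=Bx+g-v$, define
\begin{equation}\label{eq:field}
V(y)=\frac1\tau\big(-d(y),d(y)\big)+\frac1{2\tau}\big(r,B^{-1}r\big).
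\end{equation}
The second term completes a square, as in the proof of Minty's theorem in \cite{sz}.

\begin{algorithm}[ht]\small
\caption{Emulation of a Request}\label{alg:emu}
\begin{enumerate}
\item For the first request, set $K^0=2P\Ball$. Otherwise set
\[K^0=c'+9\omega_{2n}P^4(K'-K'),\]
where $K'$ is the final body of the previous request and $c'$ is its centroid.
\item Run Algorithm~\ref{alg:cut} in $\R^{2n}$ with \eqref{eq:field} and $\Lambda=(2nP)^{C_0}$, where $C_0$ is a large absolute constant.
\item Answer with any stored point.
\end{enumerate}
\end{algorithm}

\subsection{The Master Algorithm}
Fix $\varepsilon\in(0,1)$ and put $\mu=\varepsilon/4$. The map $\mu I+(1-2\mu)J_i$ is nonexpansive and is the gradient of a convex function. By Moreau's characterization \cite{moreau}, it equals $\operatorname{prox}_{\varphi_i}$ for a closed, proper, convex $\varphi_i$. One round evaluates all $N$ of these maps. The master runs one copy of Algorithm~\ref{alg:emu} for each $\varphi_i$, with the value $P=\mathrm{poly}(nN)$ established below.

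\begin{algorithm}[ht]\small
\caption{Consensus with an Emulated Metric}\label{alg:main}
\textbf{Initialization:} $z_c=0$, $E=2I$, $w_i=0$, $\delta=4$, $Q=N(\omega_n+1)$ and $\beta=24n^2N\omega_nQ$.\\
\textbf{Repeat:}
\begin{enumerate}
\item Set $B=\beta\delta(EE^\top)^{-1}$ and $\tau=\delta/(128\omega_{2n}\beta^3)$.
\item Run Algorithm~\ref{alg:cut} in $\R^n$ with $K^0=\Ball$ and $\Lambda=20\beta^2$. To evaluate $V(\zeta)$, issue the requests $(B,B(z_c+E\zeta)+w_i,\tau)$ in parallel. From the answers $(\tilde x_i,\tilde g_i)$ compute
\[\tilde\gamma_i(\zeta)=E^\top(\tilde g_i-w_i)/\delta,\quad V(\zeta)=\frac\beta N\sum_i\tilde\gamma_i(\zeta).\]
Let $c$, $A$ and $\zeta_j^\pm$ be the final centroid, matrix and stored points.
\item If $\delta\le\varepsilon^3/(128N)$, take the answers at one stored point, send $u_i=\tilde x_i+\tilde g_i$, and stop.
\item Solve $a_j^\top\hat\gamma_i=a_j^\top\tilde\gamma_i(\zeta_j^+)$, $j=1,\dots,n$, for each $\hat\gamma_i$. Subtract from each $\hat\gamma_i$ their average. Update, in this order,
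\begin{gather*}
w_i\leftarrow w_i+\delta E^{-\top}\hat\gamma_i,\quad z_c\leftarrow z_c+Ec,\\
E\leftarrow\omega_n\sqrt n\,EA,\quad\delta\leftarrow\delta/(nN).
\end{gather*}
\end{enumerate}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Cost of the Emulation}
We use two facts about a convex body $K\subset\R^m$ with centroid $c$ and covariance $\Sigma$. First, by \cite{kls},
\begin{equation}\label{eq:kls}
c+\Sigma^{1/2}\Ball\subseteq K\subseteq c+(m+1)\Sigma^{1/2}\Ball.
\end{equation}
Second, every half-space $\{y:a^\top(y-c)\ge\|a\|_\Sigma/4\}$ contains at least the fraction $1/e-1/4>1/10$ of $K$. Indeed, a half-space through $c$ contains at least $1/e$ of $K$ \cite{grunbaum}, and a log-concave density on $\R$ with unit variance is at most $1$ \cite{lv}.

\begin{lemma}\label{lem:cut}
Suppose that $K-K\supseteq(K^0-K^0)/\Lambda$ throughout Algorithm~\ref{alg:cut}. Then it stops after $O(m\log(2m\Lambda))$ evaluations. At that time every column of $A$ comes from a stored pair, and
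\begin{equation}\label{eq:span}
K-K\subseteq\omega_mA[-1,1]^m.
\end{equation}
Every stored point $y$ satisfies
\begin{equation}\label{eq:width}
|V(y)^\top(y'-y'')|\le\omega_m
\end{equation}
for all $y',y''$ in the body that was current when $y$ was stored. That body contains $y$, its partner, all later evaluation points and the final $K$.
\end{lemma}
\textbf{Proof:} At a cut, $1+V(y)^\top(y-c)<\|V(y)\|_\Sigma/4$, so at least a tenth of the volume is removed. The hypothesis and \eqref{eq:kls} give
\begin{equation}\label{eq:fat}
\Sigma^{1/2}\Ball\supseteq\Sigma_0^{1/2}\Ball/((m+1)\Lambda).
\end{equation}
Hence $\operatorname{vol}K\ge((m+1)^2\Lambda)^{-m}\operatorname{vol}K^0$, which bounds the number of cuts.

A replacement multiplies $|\det A|$ by $h_j^\top(y^+-y^-)=\|h_j\|_\Sigma/4>2$. All columns lie in $2(m+1)\Sigma_0^{1/2}\Ball$, so Hadamard's inequality bounds the number of replacements.

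If $a_j$ is still an initial column, then \eqref{eq:fat} gives $\|a_j\|_{\Sigma^{-1}}\le1/16$. Since $h_j^\top a_j=1$, we have $\|h_j\|_\Sigma\ge16$, and the algorithm does not stop. Finally, by \eqref{eq:kls}, a linear function with $\Sigma$-norm at most $8$ varies by at most $\omega_m$ on $K$. Applying this to $h_j$ and $V(y)$ proves \eqref{eq:span} and \eqref{eq:width}.\hfill$\blacksquare$

\begin{lemma}\label{lem:emu}
For every request of a $P$-slow sequence, Algorithm~\ref{alg:emu} uses $O(n\log(2nP))$ proximal evaluations. Every stored point $y$ satisfies
\begin{equation}\label{eq:answer}
\tfrac12\tn{y-\hat y}^2+[Y(y)-\hat y]/\tau\le\omega_{2n}.
\end{equation}
\end{lemma}
\textbf{Proof:} Write $\omega=\omega_{2n}$, and let $\Delta$ denote the difference between values at two points. We have
\begin{align*}
\Delta d^\top(\Delta g-\Delta x)&=[\Delta Y]+\|\Delta d\|^2-[\Delta y],\\
\tfrac12\Delta r^\top B^{-1}\Delta r&=\tfrac\tau2\tn{\Delta y}^2+[\Delta y].
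\end{align*}
Adding these identities gives
\begin{equation}\label{eq:mono}
\Delta V^\top\Delta y\ge\tfrac12\tn{\Delta y}^2+[\Delta Y]/\tau,
\end{equation}
where $[\Delta Y]\ge0$ by monotonicity of $\partial\varphi$. Also $V(\hat y)=0$, and the second term of \eqref{eq:field} has dual norm at most $\tn{y-\hat y}$.

We prove by induction on the requests that Lemma~\ref{lem:cut} applies and that the current body always satisfies
\begin{equation}\label{eq:inv}
\hat y+\frac{y-\hat y}{1+\tn{y-\hat y}^2}\in K\quad\text{for all }y\in\mathcal G.
\end{equation}

\emph{Cuts preserve \eqref{eq:inv}.} For $y\in\mathcal G$ we have $d(y)=0$. Hence, for every $y'$, \eqref{eq:mono} gives
\begin{align*}
V(y')^\top(y-y')&\le\tn{y-\hat y}\,\tn{y-y'}-\tfrac12\tn{y-y'}^2\\
&\le\tfrac12\tn{y-\hat y}^2.
\end{align*}
In particular, $V(y')^\top(\hat y-y')\le0$. The convex combination in \eqref{eq:inv} therefore satisfies every cut.

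\emph{Consequences at termination.} Since $\hat y\in K$, \eqref{eq:width} and \eqref{eq:mono} give \eqref{eq:answer}. By \eqref{eq:span}, $K$ then has diameter $\mathrm{poly}(n)$ in the request norm. For a stored $y$ and a later evaluation point $y'$,
\[V(y')^\top(y-y')\le V(y)^\top(y-y')\le\omega.\]
So $\hat y+(y-\hat y)/\omega$ survives all later cuts, and
\begin{equation}\label{eq:stored}
y-\hat y\in\omega(K-K).
\end{equation}

\emph{First request.} The ball $K^0=2P\Ball$ satisfies \eqref{eq:inv}. The proximal map is nonexpansive, so $\|V\|\le W$ on $K^0$ for some $W=\mathrm{poly}(2P)$, $W\ge1$. The ball $\hat y+\Ball/W$ survives every cut, and Lemma~\ref{lem:cut} applies.

\emph{Later requests.} Mark the previous request by the subscript $-$, and put $C=K'-K'$. The previous instance of \eqref{eq:inv} and slowness give $\hat y-\hat y_-\in(1+P^4)C$. For $y\in\mathcal G$ they also give
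\[y-\hat y_-\in\big(1+2P^4+2P^2\tn{y-\hat y}^2\big)C.\]
Thus $y-\hat y\in5P^4(1+\tn{y-\hat y}^2)C$, and $K^0$ satisfies \eqref{eq:inv}. By \eqref{eq:stored}, $K^0$ also contains the stored points of the previous request.

Let $y$ be one of these points and let $y'\in K^0$. Then $y-y'\in18\omega P^4C$. Hence both $\tn{y-y'}$ and, by \eqref{eq:width}, $|V_-(y)^\top(y-y')|$ are at most $\mathrm{poly}(2nP)$. The quadratic form $\tn{\cdot}^2$ has determinant $\tau^{-2n}$, so $\tau_-/\tau\le P^2$. In $V(y)-(\tau_-/\tau)V_-(y)$ the terms containing $d(y)$ cancel. By \eqref{eq:answer} and slowness, the remaining terms have dual norm $\mathrm{poly}(2nP)$. Therefore, for some $W=\mathrm{poly}(2nP)$, $W\ge1$,
\[V(y')^\top(y-y')\le V(y)^\top(y-y')\le W.\]
It follows that $\hat y+(y-\hat y)/W$ survives every new cut. So $K-K$ always contains $\pm1/W$ times each column of the previous matrix $A$. By \eqref{eq:span}, it contains $C/(2n\omega W)$. Since $K^0-K^0=18\omega P^4C$, Lemma~\ref{lem:cut} applies. The bound $W$ does not depend on $C_0$, so one constant $C_0$ serves for all requests.\hfill$\blacksquare$

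\subsection{Global Convergence Analysis}
\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $\rho>0$ and $\varepsilon\in(0,1)$. Algorithm~\ref{alg:main} stops after
\[O\big(n^2\log(nN)\log(nN/\varepsilon)\big)\]
rounds of \eqref{eq:local}, and its last round has $\Res\le\varepsilon D$.
\end{theorem}
\textbf{Proof:} \emph{Regularized solution.} The Peaceman--Rachford map of the functions $\varphi_i$ is the contraction $(1-2\mu)\mathcal T$. Let $u^\mu$ be its fixed point, and let $u^*$ be a fixed point of $\mathcal T$ with $\|u^*\|\le1$. Then
\[\|u^\mu-u^*\|\le(1-2\mu)\|u^\mu-u^*\|+2\mu,\]
so $\|u^\mu\|$ and $\|\mathcal T(u^\mu)\|$ are at most $2$. Hence $\Res(u^\mu)=\mu\|\mathcal T(u^\mu)\|\le\varepsilon/2$. Write $u_i^\mu=z^\mu+w_i^\mu$, where $w_i^\mu\in\partial\varphi_i(z^\mu)$ and $\sum_iw_i^\mu=0$.

If $x=J_i(u)$ and $g=u-x$, the corresponding graph point of $\partial\varphi_i$ is $y=((1-\mu)x+\mu g,\ \mu x+(1-\mu)g)$. For two such points,
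\begin{equation}\label{eq:strong}
\begin{split}
[\Delta y]&=\mu(1-\mu)\|\Delta u\|^2+(1-2\mu)^2\Delta x^\top\Delta g\\
&\ge\tfrac\mu2\|\Delta u\|^2.
\end{split}
\end{equation}

We show by induction that each pass starts with $\sum_iw_i=0$ and
\begin{equation}\label{eq:state}
z^\mu\in z_c+E\Ball,\qquad\|E^\top(w_i^\mu-w_i)\|\le\delta,
\end{equation}
and that the requests are $P$-slow. Initially \eqref{eq:state} follows from $\|u^\mu\|\le2$.

\emph{Requests within a pass.} Use the coordinates $x=z_c+E\xi$ and $g=w_i+\delta E^{-\top}\gamma$. In them, the graph of $\partial\varphi_i$ is the graph of the subdifferential of a convex function $\psi_i$. The regularized solution becomes $(\xi^*,\gamma_i^*)$, with $\|\xi^*\|,\|\gamma_i^*\|\le1$ and $\sum_i\gamma_i^*=0$. The squared request norm is
\begin{equation}\label{eq:norm}
128\omega_{2n}\big(\beta^4\|\Delta\xi\|^2+\beta^2\|\Delta\gamma\|^2\big).
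\end{equation}
The target at $\zeta\in\Ball$ is the graph point with $\gamma_i=\beta(\zeta-\xi_i)$. Put
\[q_i=(\xi_i-\xi^*)^\top(\gamma_i-\gamma_i^*)\ge0.\]
This inequality gives $\|\gamma_i-\gamma_i^*\|\le2\beta+1$. Hence $\|\gamma_i\|\le4\beta$ and $\|\xi_i-\xi^*\|\le6$. Every target is thus within $\mathrm{poly}(nN)$ of $(z^\mu,w_i^\mu)$ in its own request norm. This proves slowness for the first request and within each pass. The change of norm between passes is checked below.

Lemma~\ref{lem:emu} gives $\|\tilde\gamma_i-\gamma_i\|\le1/(8\beta)$. So $V(\zeta)$ is within $1/8$ of $U(\zeta)=\frac\beta N\sum_i\gamma_i$. Using $\sum_i\gamma_i^*=0$, we find
\begin{equation}\label{eq:key}
U^\top(\zeta-\xi^*)=\frac1N\sum_i\Big(\beta q_i+\big\|\gamma_i-\tfrac{\gamma_i^*}2\big\|^2-\tfrac{\|\gamma_i^*\|^2}4\Big).
\end{equation}
Consequently $V(\zeta)^\top(\xi^*-\zeta)\le1/2$. Since $\|V\|\le5\beta^2$, the set $\xi^*+(\Ball-\xi^*)/(20\beta^2)$ survives every cut. By Lemma~\ref{lem:cut}, the pass makes $O(n\log(nN))$ requests per agent.

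\emph{Locating the multipliers.} At a stored point, \eqref{eq:width} and \eqref{eq:key} give
\begin{equation}\label{eq:small}
q_i\le Q/\beta,\qquad\|\gamma_i\|,\ \|\gamma_i-\gamma_i^*\|\le2\sqrt Q.
\end{equation}
For a stored pair $\zeta_j^\pm$, \eqref{eq:width} gives
\[\frac1N\sum_i\big(\beta\Delta\xi_i^\top\Delta\gamma_i+\|\Delta\gamma_i\|^2\big)=\Delta U^\top\Delta\zeta\le2\omega_n+\tfrac12 .\]
Thus $0\le\Delta\xi_i^\top\Delta\gamma_i\le2Q/\beta$. The convex function
\[\Psi(\xi)=\psi_i(\xi)-\psi_i(\xi^*)-(\gamma_i^*)^\top(\xi-\xi^*)\]
satisfies $0\le\Psi(\xi_i^\pm)\le q_i^\pm\le Q/\beta$. With $\Delta\xi_i=\xi_i^+-\xi_i^-$, it also satisfies
\[(\gamma_i^--\gamma_i^*)^\top\Delta\xi_i\le\Psi(\xi_i^+)-\Psi(\xi_i^-)\le(\gamma_i^+-\gamma_i^*)^\top\Delta\xi_i .\]
The outer terms differ by at most $2Q/\beta$, so the last has absolute value at most $3Q/\beta$. Now $a_j=\Delta\xi_i+\Delta\gamma_i/\beta$. Using \eqref{eq:small} and the emulation error, we obtain
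\[|a_j^\top(\tilde\gamma_i(\zeta_j^+)-\gamma_i^*)|\le12Q/\beta.\]
After the average is subtracted in Step 4),
\[\|A^\top(\hat\gamma_i-\gamma_i^*)\|\le24\sqrt n\,Q/\beta .\]
Also $\xi^*-c\in\omega_n\sqrt n\,A\Ball$ by \eqref{eq:span}. With the chosen $\beta$, these two bounds are \eqref{eq:state} for the next pass.

The singular values of $A$ are at most $2\sqrt n$. By \eqref{eq:span}, they are at least $2/(20\beta^2\omega_n\sqrt n)$. So the norm \eqref{eq:norm} changes by a factor $\mathrm{poly}(nN)$ between passes. None of these bounds depends on $P$ or on the number of passes. This completes the induction with $P=\mathrm{poly}(nN)$.

\emph{Termination.} At the stored point used in Step 3), let $\hat y_i$ be the target and $y_i$ the answer. By \eqref{eq:small} and \eqref{eq:answer},
\[[\hat y_i-(z^\mu,w_i^\mu)]=\delta q_i\le\delta,\qquad[Y(y_i)-\hat y_i]\le\delta .\]
Applying \eqref{eq:strong} twice gives $\|u-u^\mu\|^2\le8N\delta/\mu\le\varepsilon^2/4$. Hence $\Res(u)\le\varepsilon$.

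There are $O(\log(nN/\varepsilon)/\log(nN))$ passes. Each has $O(n\log(nN))$ parallel requests, and each request takes $O(n\log(nN))$ rounds.\hfill$\blacksquare$

\begin{remark}
The accuracy need not be fixed in advance. Run Algorithm~\ref{alg:main} with $\varepsilon=(nN)^{-2^s}$ for $s=0,1,\dots$. After $k\ge Cn^2\log^2(nN)$ rounds, the smallest residual seen is at most $D\exp(-ck/(n^2\log(nN)))$, for absolute constants $c,C>0$.
\end{remark}

For comparison, a large penalty turns \eqref{eq:local} into an approximate subgradient oracle, and the classical cutting-plane count returns.

\begin{proposition}\label{prop:free}
Let Assumption~\ref{ass} hold and $\varepsilon\in(0,1)$. If the master may choose the penalty of the agents in $(0,4\rho/\varepsilon]$, then $O(n\log(nN/\varepsilon))$ rounds give $\Res\le\varepsilon D$. Here \eqref{eq:res} is still measured with $\rho$.
\end{proposition}
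\textbf{Proof:} Run Steps 1) and 2) once with $\beta=128NQ/\varepsilon^3$, so that $B=\beta I$. In terms of the graph of $\partial f_i$, a request reads
\[(\beta(1-\mu)+\mu)x+(\beta\mu+1-\mu)g=v.\]
This is one local solve with a penalty of at most $1/\mu$, so each request is answered exactly in one round. Lemma~\ref{lem:cut} gives the count. At a stored point, \eqref{eq:small} and \eqref{eq:strong} give $\|u-u^\mu\|^2\le8NQ/(\mu\beta)=\varepsilon^2/4$.\hfill$\blacksquare$

\section{Worst-Case Example}\label{sec:lower}
The hard instance contains a chain of about $n^{2/3}$ hidden inequalities, each held by a different agent. The master must discover them in order, and each takes about $n$ rounds. Chains of hidden directions appear in parallel lower bounds \cite{nem}, and shielding them by a large ball is related to \cite{bjlls}. We also exploit the gap between inner and outer polytopes that underlies \cite{bf}. The additional device here is a large pool of agents with identifying vectors. It lets each chosen agent delay the master for $\Theta(n)$ rounds while its inequality loses very little slack.

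\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $N=n^4$ and $\rho,D>0$. For every deterministic master there are polyhedral functions satisfying Assumption~\ref{ass} for which $\Res>n^{-C}D$ in each of the first $cn^{5/3}/\log n$ rounds.

This remains true if the agents also report $f_i(x_i^+)$, and if in each round the master may replace $\frac\rho2\|x-z\|^2$ in \eqref{eq:local} by $\frac12\|x-z\|_{B_i}^2$ with any $0\prec B_i\preceq\rho I$.
\end{theorem}
\textbf{Proof:} We construct an instance that satisfies Assumption~\ref{ass} with $D=n^{C'}$, for an absolute constant $C'$, and has $\Res\ge n^{-2}$. Other values of $D$ follow by scaling. The construction is random, and we show that it succeeds with positive probability. Throughout, $n$ is large.

\emph{1) Parameters.} Let $m=\lfloor n/3\rfloor$ and write $x=(x^A,x^B,x^C)\in(\R^m)^3$. Any remaining coordinates are zero on all domains. Put
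\begin{gather*}
\ell=100\ln m,\quad\kappa=\sqrt{\ell/m},\quad S=\lfloor m^{2/3}/(13\ell)\rfloor,\\
R=\kappa\sqrt S,\quad\sigma=4R,\quad\chi=\kappa\sqrt\ell,\quad M=\lfloor m/4\rfloor .
\end{gather*}
There are $S$ stages of $M$ rounds. The total is $T=SM=\Omega(n^{5/3}/\log n)$.

Number the agents $0,\dots,N-1$. Draw the following objects independently and uniformly: unit vectors $b_1,\dots,b_{N-1}\in\R^m$, distinct indices $i_1,\dots,i_{S+1}\ge1$, and an orthonormal frame $v_1,\dots,v_{S+1}\in\R^m$. Define
\begin{align*}
\alpha_i(x)&=b_i^\top x^B+\sigma,\\
o_j^\top x&=(1+\chi)v_j^\top x^A-\chi b_{i_j}^\top x^B .
\end{align*}
The solution will be $z^*=(\sum_j\theta_jv_j,\ \bar b,\ 0)$, where $\bar b=\sum_jb_{i_j}$ and the $\theta_j$ are determined by
\begin{equation}\label{eq:levels}
o_j^\top z^*=\frac12-\frac{j-1}{4S},\qquad j=1,\dots,S+1 .
\end{equation}
The $\theta_j$ do not depend on the frame. Let $f_0$ be the indicator of $\{x:o_1^\top x\ge1/2,\ x^C=0\}$. Agent $0$ always answers according to $f_0$.

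\emph{2) The answers.} A query to agent $i\ge1$ asks for the minimizer of $f_i(x)+\frac12x^\top B_ix-w^\top x$. Consider round $t$ in stage $j$. Agent $i_j$ is \emph{busy}, agents $i_1,\dots,i_{j-1}$ are \emph{finished}, and the others are \emph{waiting}. Define a set $W\subset\R^m$ for the agent as follows.
\begin{itemize}
\item A waiting agent has $W=\kappa\Ball$, and a finished agent has $W=\{0\}$.
\item In the $k$-th round of the stage, the busy agent has $W=\{e_1,\dots,e_k\}$. Here $e_k$ is a fresh uniform unit vector, orthogonal to $e_1,\dots,e_{k-1}$ and to the parts $w^C$ of its $k$ queries in this stage. At the end of the stage, put $s_j=e_1+\dots+e_M$.
\end{itemize}
Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. The agent creates a point $p_t$ that maximizes $w^\top x$ subject to $x^C\in\alpha_i(x)W$ and the following constraints.
\begin{enumerate}
\item[(a)] $\|x^B\|\le3\sqrt S$, $\alpha_i(x)\ge0$, and $|v_l^\top x^A|\le1$ for $l\le j$.
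\item[(b)] $\nu^\top x^A\le R$ for each $\nu$ that the agent has recorded.
\item[(c)] $v_l^\top x^A\le\alpha_i(x)$, if $i=i_l$ with $l\le j$.
\item[(d)] $(o_l-o_{l+1})^\top x\le1/(4S)$, if $i=i_l$ with $l<j$.
\item[(e)] $\|P_jx^A\|\le R$.
\end{enumerate}
The feasible set is compact and contains a point with $x^A=x^B=0$. Ties are broken lexicographically. If (e) is active, the agent records the unit vector $\nu=P_jp_t^A/R$.

All these points have norm at most $5\sqrt S$. Put $H=75\rho S$, and let $f_i^t$ be the convex envelope of the values $sH$ at $p_s$, $s\le t$. The agent answers as if its objective were $f_i^t$. Thus the history through stage $j$ does not use $v_l$ or $i_l$ for $l>j$. At the end, put $p_{T+1}=z^*$ and $f_i=f_i^{T+1}$.

\emph{3) A good outcome.} We claim that the following statements hold together with positive probability.
\begin{enumerate}
\item[(i)] $\|\bar b\|\le3\sqrt S$. For each $i$, the number $b_i^\top\bar b$ is within $\sigma$ of $1$ if $i$ is a chosen index, and within $\sigma$ of $0$ otherwise.
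\item[(ii)] Each point $p$ created in stage $j$ has $|v_l^\top p^A|\le\kappa R$ for all $l>j$. Each recorded $\nu$ has $\nu^\top(z^*)^A\le R$.
\item[(iii)] Each query $w$ and point $p$ of agent $i_j$ before stage $j$ satisfy $|e_k^\top w^C|\le\kappa\|w^C\|$, for all $e_k$ of stage $j$, and $|s_j^\top p^C|\le\sqrt\ell\,\|p^C\|$.
\item[(iv)] Each point $p$ of agent $i_j$ up to the end of stage $j$ has $|b_{i_{j+1}}^\top p^B|\le3R$.
\end{enumerate}

A uniform unit vector $v$ in a subspace of dimension at least $m/2$ satisfies
\begin{equation}\label{eq:mgf}
\mathbb E\exp(v^\top a)\le\exp(\|a\|^2/m).
\end{equation}
Hence $|v^\top a|>\kappa\|a\|$ has probability at most $2m^{-25}$.

Since $\mathbb E\|\bar b\|^2=S+1$, the first part of (i) fails with probability at most $1/4$. For its second part, $b_i$ is independent of the sum of the other chosen vectors, and \eqref{eq:mgf} applies. Statement (i) implies $0\le\theta_l\le1$.

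For (ii), condition on the history through stage $j$, the vectors $b_i$ and the indices. Then $v_l$ and $\sum_{l>j}\theta_lv_l$ have uniform directions in the range of $P_j$. Their norms are $1$ and at most $\sqrt S$, and $\|P_jp^A\|\le R$. For (iii), apply \eqref{eq:mgf} conditionally to each $e_k$. Applying it $M$ times in succession bounds the failure probability for $s_j$ by $2e^{-\ell}$. There are at most $m^9$ inequalities of these types, so their total failure probability tends to zero.

For (iv), suppose that some unit vector $a$ has $|b_i^\top a|>\kappa$ for $m$ indices $i$. Then a signed sum of these $m$ vectors has norm greater than $m\kappa$. Take a union bound over the indices, the signs and a $\frac12$-net of size $5^m$. By \eqref{eq:mgf}, this event has probability at most $(10Ne^{-\ell/16})^m=o(1)$. Outside it, the points of agent $i_j$ exclude at most $Tm$ choices of $i_{j+1}$. That index is uniform among the unused ones. So (iv) fails with probability at most $o(1)+STm/(N-1-S)=o(1)$.

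Fix an outcome that satisfies (i)--(iv). By (i), (ii) and \eqref{eq:levels}, $z^*$ satisfies (a)--(d) for every agent at every time.

\emph{4) The answers are those of $f_i$.} We first show that the query $w$ of round $t$ satisfies
\begin{equation}\label{eq:dom}
w^\top p_s\le w^\top p_t\qquad\text{for }t<s\le T+1 .
\end{equation}
Let $h=\max_{e\in W}e^\top w^C\ge0$ for the set $W$ of round $t$. Then $(p_t^A,p_t^B)$ maximizes
\[(w^A)^\top x^A+(w^B)^\top x^B+h\,\alpha_i(x)\]
subject to (a)--(e). The origin satisfies (a)--(d) and satisfies (e) strictly, so (e) has a Lagrange multiplier. The maximizer therefore remains optimal if an inactive (e) is dropped, or if an active (e) is replaced by its tangent half-space $\nu^\top x^A\le R$.

Every later point, including $z^*$, satisfies this relaxed system. It also satisfies $(w^C)^\top p_s^C\le h\,\alpha_i(p_s)$. If the agent was waiting in round $t$, this follows from (iii). If it was busy, it follows because later vectors $e_k$ are orthogonal to $w^C$. If it was finished, then $p_s^C=0$. This proves \eqref{eq:dom}.

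Now let $x$ be the true answer for $f_i$ in round $t$, so that $g=w-B_ix\in\partial f_i(x)$. An optimal convex combination representing $f_i(x)$ uses only indices $s$ that maximize $g^\top p_s-sH$. For $s>t$, \eqref{eq:dom} gives
\[g^\top(p_s-p_t)-(s-t)H\le50\rho S-H<0 .\]
No such index is used, so $f_i(x)=f_i^t(x)$. Since $f_i\le f_i^t$, the point $x$ is also the unique answer for $f_i^t$. The deterministic master therefore produces exactly the constructed history on $f_0,\dots,f_{N-1}$.

\emph{5) The hidden inequalities.} Every point $p=p_t$, $t\le T$, of agent $i_j$, $j\le S$, satisfies
\begin{equation}\label{eq:chain}
(o_j-o_{j+1})^\top p-s_j^\top p^C\le\frac1{4S}.
\end{equation}
For a finished agent this is (d). Otherwise, (ii) and (iv) give $-o_{j+1}^\top p\le2\kappa R+3\chi R$. With $\alpha=\alpha_{i_j}(p)$,
\[o_j^\top p=(1+\chi)v_j^\top p^A-\chi\alpha+\chi\sigma .\]
A busy agent has $s_j^\top p^C=\alpha\ge v_j^\top p^A$. A waiting agent has $|v_j^\top p^A|\le\kappa R$ by (ii) and $|s_j^\top p^C|\le\chi\alpha$ by (iii). In both cases the terms in $\alpha$ cancel, leaving
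\[o_j^\top p-s_j^\top p^C\le2\kappa R+\chi\sigma .\]
The left side of \eqref{eq:chain} is thus at most $11\chi R=11\ell^{3/2}\sqrt S/m$. By the choice of $S$, this is at most $1/(4S)$.

By (a) and (ii), every point $p=p_t$, $t\le T$, of every agent $i\ge1$ also satisfies
\begin{equation}\label{eq:last}
o_{S+1}^\top p\le2\kappa R+3\chi\sqrt S\le1/8 .
\end{equation}

\emph{6) A KKT point of polynomial size.} At $z^*$, \eqref{eq:chain} holds with equality and $o_{S+1}^\top z^*=1/4$. Put $\Gamma=8TH$ and regard $s_j$ as a vector in the $C$-block. For $j\le S$, define
\begin{align*}
g_{i_j}^*&=\Gamma o_{S+1}+(N-1)\Gamma(o_j-o_{j+1}-s_j),\\
g_0^*&=(N-1)\Gamma\Big(\sum_{j\le S}s_j-o_1\Big),
\end{align*}
and put $g_i^*=\Gamma o_{S+1}$ for all other agents. For $i\ge1$ and $t\le T$, \eqref{eq:chain} and \eqref{eq:last} give $(g_i^*)^\top(p_t-z^*)\le-TH$. Hence $g_i^*\in\partial f_i(z^*)$. Also $g_0^*\in\partial f_0(z^*)$, and the sum of all $g_i^*$ is zero. So $z^*$ and $\lambda_i^*=-g_i^*$ form a KKT point. The norms $\|z^*\|$ and $\|g_i^*\|/\rho$ are bounded by a fixed power of $n$, independently of the master.

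\emph{7) The residual.} Every answer of an agent $i\ge1$ is a convex combination of its points $p_t$, $t\le T$. It therefore satisfies \eqref{eq:last} and, for $i=i_j$, \eqref{eq:chain}. In any round, let $\eta=\max_i\|x_i^+-x_0^+\|$. We have $\|o_j\|\le2$, $\|s_j\|\le\sqrt m$ and $(x_0^+)^C=0$. Moving these inequalities to $x_0^+$ and summing along the chain gives
\[\frac12\le o_1^\top x_0^+\le\frac14+\frac18+\big(S(4+\sqrt m)+2\big)\eta .\]
Hence $\Res\ge\eta/2\ge n^{-2}$ in all $T$ rounds.\hfill$\blacksquare$

\section{Conclusion}\label{sec:end}
For convex consensus problems with a KKT point within a known distance, the messages of BFGS Consensus ALADIN carry enough information for global linear convergence. The rate is independent of conditioning and depends only logarithmically on the number of agents. The fixed penalty nevertheless has a polynomial cost. With $n^4$ agents and inverse polynomial accuracy, deterministic masters need between $n^{5/3}$ and $n^2$ rounds up to logarithmic factors, while a large penalty needs about $n$. The exact exponent, the effect of randomization, and a master with cheap arithmetic are not settled here.

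\end{document}
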